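# Reaching the Fairness Pareto Frontier with Missing Values: Fundamental Limits of Epistemic Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing values lower the fairness Pareto frontier, the best accuracy attainable under group fairness constraints. We determine how much data is needed to reach this frontier, with no model for the population and no restriction on the competing classifiers. Suppose each record shows $k$ of $d$ binary features, the rest are missing at random, and the classifier may use group membership. We prove that the minimax sample complexity is $\Theta(d\,2^k/\epsilon^4)$ for $2\le k\le d/2$ and small $\epsilon\ge d^{-1/2}$, although there are $\binom dk$ missing patterns. The same sample locates the frontier itself. When features are corrupted independently given the individual, we give an algorithm that runs in time polynomial in $d$, $2^k$ and $1/\epsilon$ and uses a number of records nearly linear in $d$. It tolerates missingness that depends on hidden values, mode imputation, misreporting and measurement error. Finally, we show that arbitrary group-dependent patterns can force a group-blind intervention to use $\Omega\big(\binom dk\big)$ records.

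## 1 Introduction

A classifier can fail a protected group because the data support no better decision, or because the learner did not find one. Wang et al. (2023) call these failures *aleatoric* and *epistemic* discrimination, and separate them using the fairness Pareto frontier. Their main example of an aleatoric source is missing values: erasing features lowers the frontier. They propose the frontier as a guide to whether one should improve the model or collect better data.

This requires finding the frontier from a finite sample. Their algorithm takes the posterior distribution of group and label as an input, and their experiments avoid estimation error by treating the dataset as the population. Missing values make that error look severe. Each missing pattern poses its own classification problem, and a new individual may have a pattern that never occurred in training. We therefore ask:

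> *With no model for the population, how many incomplete records, and how much computation, does it take to reach the frontier and to know that it has been reached?*

Our first result is the minimax answer for data missing at random. It is linear in the number of features and exponential only in the number observed per record. The number of patterns plays no role. The reason is that one small table of complete records predicts well on all patterns at once, and such a table can be fitted to incomplete data. This works even when the distribution of complete records is not identifiable.

Our second result is an efficient algorithm for mechanisms that act independently on each feature. This class contains the erasure experiment of Wang et al., and it allows data missing not at random. The running time is polynomial in $d$ and $1/\epsilon$ even when $\Theta(\log d)$ features are observed, in which case there are $d^{\Theta(\log d)}$ likely patterns.

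Our third result shows that the number of patterns can matter again if the classifier may not use group membership. Table 1 summarizes the bounds.

| Mechanism | Classifier | Number of records | Result |
|---|---|---|---|
| Missing at random in each group | group-aware | $\Theta(d2^k/\epsilon^4)$ | Theorems 1, 2 |
| Conditionally independent | aware or blind | $2^{O(k)}d\log^2 d/\epsilon^4+\mathrm{poly}(2^k/\epsilon)$, efficiently | Theorem 3 |
| Missing at random in each group | group-blind | $\Omega\big(\binom dk\big)$ | Theorem 4 |

*Table 1: Cost of coming within $\epsilon$ of the frontier when about $k$ of $d$ binary features are observed.*

### Related Work

Jeong et al. (2022) and Feng et al. (2023) design fairness interventions for incomplete data and show that imputation can be harmful. Finite-sample results about the optimal fair classifier or the frontier use smoothness, accurate posterior estimates or soft labels (Hou and Zhang, 2024; Liu and Molinari, 2024; Sharma et al., 2026). Hou and Zhang also find a cost of group-blindness, caused by errors in predicting the group. Our Lemma 1 is a variant of known post-processing arguments (Narasimhan et al., 2015; Xian and Zhao, 2024).

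For real-valued features with a linear response, Ayme et al. (2022) prove minimax rates that grow with the effective number of patterns. Sell et al. (2024) assume that the regression function is a sum of smooth low-dimensional components. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) recover smooth complete-data densities under a positivity condition on the mechanism. We consider categorical features and assume none of this structure.

Our approximation by a small table is a sampling argument in the style of Maurey. Its closest relatives are max-norm matrix and tensor completion (Cai and Zhou, 2016; Ghadermarzy et al., 2019), which give $n^{-1/4}$ rates from noisy entries of an array of fixed order. Here the observed pattern may depend on the data, and we obtain matching bounds for classification uniformly in $k$.

The closest algorithms are the implicit moment methods of Li and Liu (2022) and Diakonikolas and Kane (2024). The latter learn Gaussian mixtures with bounded means. We borrow their idea of compressing a moment tensor by successive projections. Our sweep over features resembles tensor-train decomposition (Oseledets, 2011) and the tomography of matrix product states (Cramer et al., 2010). An initial projection based on second moments also appears in Li et al. (2015). The additional difficulty here is that each feature is reported once, through an unknown channel, so moments with a repeated feature are not identifiable. We replace them with upper bounds in the semidefinite order. General algorithms for mixtures of product distributions (Feldman et al., 2008) take time exponential in the number of components, which is unbounded in our setting.

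## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta_n$ for the probability simplex. The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural unless marked. Running times count real arithmetic operations, with eigendecomposition as a polynomial-time primitive.

### Group Fair Classification

An individual has a group $S\in[A]$, a label $Y\in[C]$ and features $X\in[m]^d$, where $m,d\ge2$. Their joint law is arbitrary, except that $\mu_{s,y}=\Pr(S=s,Y=y)\ge\mu>0$. Data collection turns $X$ into a report $Z\in([m]\cup\{*\})^d$. The learner receives $n$ independent records $(S,Y,Z)$.

A classifier $h$ maps its input $V$ to a distribution of predictions $\hat Y\in[C]$. It is *group-aware* if $V=(S,Z)$ and *group-blind* if $V=Z$. Let $g(v)\in\Delta_{AC}$ be the law of $(S,Y)$ given $V=v$.

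Let $\mathsf{Acc}(h)=\Pr(\hat Y=Y)$. The disparities $\mathsf{SP}(h)$, $\mathsf{EO}(h)$ and $\mathsf{OAE}(h)$ are the largest differences between two groups in, respectively,
$$\Pr(\hat Y=\hat y\mid S=s),\qquad \Pr(\hat Y=\hat y\mid S=s,Y=y),\qquad \Pr(\hat Y=Y\mid S=s).$$
For $\alpha=(\alpha_{\rm SP},\alpha_{\rm EO},\alpha_{\rm OAE})\ge0$, the frontier $\mathsf{FairFront}(\alpha)$ of Wang et al. is the largest accuracy of any classifier of $V$ whose disparities are at most $\alpha$.

Throughout, $\epsilon,\delta,\beta\in(0,1/2)$. The letter $K$ denotes a constant that depends only on $A,C,\mu$ and may change between occurrences.

### Data Collection Mechanisms

**Definition 1** (Rubin, 1976). Features are *missing at random* (MAR) if $Z$ equals $X$ on a random pattern $R\subseteq[d]$, equals $*$ elsewhere, and
$$\Pr(R=r\mid X=x,S=s,Y=y)=\pi_s(r,x_r).$$
Here $\pi_s\ge0$ is unknown and satisfies $\sum_r\pi_s(r,x_r)=1$ for every $x\in[m]^d$.

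This allows any distribution of patterns in each group. It also allows procedures that choose the next measurement in light of earlier results.

**Definition 2.** Reports are *conditionally independent with information budget* $\kappa\ge1$ if $Z_1,\dots,Z_d$ are independent given $(X,S,Y)$ and, for known distributions $\nu_i$ and known numbers $\Gamma$ and $\kappa_i$,
$$P_{Z_i\mid X,S,Y}\le\Gamma\nu_i,\qquad \chi^2(P_{Z_i\mid X,S,Y}\,\|\,\nu_i)\le\kappa_i,\qquad \sum_i\kappa_i\le\kappa .$$
The conditional laws themselves are unknown.

**Remark 1.** Suppose reports are conditionally independent and $\Pr(Z_i\ne *\mid X,S,Y)\le q_i$. Take $\nu_i(*)=1-q_i/2$ and $\nu_i(a)=q_i/(2m)$ for $a\in[m]$. Then Definition 2 holds with $\Gamma=2m$ and $\kappa_i=(2m+1)q_i$. The chance of a report may depend on hidden values, the group and the label, and reported values may be false. Mode imputation is covered by identifying the imputed value with $*$.

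Definition 2 also covers dense but noisy data. A binary report whose conditional probabilities are within $\rho_i/2$ of $1/2$ has $\Gamma=2$ and $\kappa_i=\rho_i^2$.

## 3 Reaching the Fairness Pareto Frontier

We first reduce the problem to estimating $g$. We then determine the minimax rate under MAR and give an efficient algorithm for conditionally independent reports. All proofs are in Appendix B.

**Definition 3.** The epistemic discrimination of $h$ at level $\alpha$ is
$$\mathsf{Gap}_\alpha(h)=\max\{0,\ \mathsf{FairFront}(\alpha)-\mathsf{Acc}(h),\ \mathsf{SP}(h)-\alpha_{\rm SP},\ \mathsf{EO}(h)-\alpha_{\rm EO},\ \mathsf{OAE}(h)-\alpha_{\rm OAE}\}.$$
An intervention returns a classifier $h_\alpha$ and a number $\hat F(\alpha)$ for each $\alpha$. It is *$\epsilon$-accurate* if, for all $\alpha$,
$$\mathsf{Gap}_\alpha(h_\alpha)\le\epsilon,\qquad \mathsf{FairFront}(\alpha)-\epsilon\le\hat F(\alpha)\le\mathsf{FairFront}(\alpha+\epsilon\mathbf 1)+\epsilon .$$

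Such an intervention both removes epistemic discrimination and measures aleatoric discrimination. If all entries of $\alpha$ are at least $\alpha_0>0$, the slack in the constraints can be removed. Uniform guessing has no disparity, so mixing it in with weight $\epsilon/(\alpha_0+\epsilon)$ restores the constraints and costs at most $\epsilon/\alpha_0$ in accuracy.

**Lemma 1.** *Suppose one of $\ell$ given maps $\hat g$ into $\Delta_{AC}$ satisfies $\mathbb E\|\hat g(V)-g(V)\|_1\le\delta$. Then $K\delta^{-2}\log(\ell/(\delta\beta))$ fresh records yield a $K\delta$-accurate intervention with probability at least $1-\beta$. Each $\alpha$ requires one linear program of size $\ell\delta^{-K}$.*

A *table* $T$ is a list of $N$ complete records $(s^j,y^j,x^j)$. A row *matches* an input $v$ if it agrees with every entry visible in $v$. Let $g_T(v)$ be the empirical distribution of $(s^j,y^j)$ among matching rows, or the uniform distribution if there are none. Our first estimator chooses the table for which $g_T$ has the least squared error on the incomplete training data.

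**Theorem 1.** *Let features be MAR. Suppose that the classifier is group-aware, or that $\pi_s$ does not depend on $s$. If $\Pr(|R|>k)\le\epsilon^2$ and*
$$n\ge K\left(\frac{d\,m^k\log m}{\epsilon^4}+\frac{\log(1/\beta)}{\epsilon^2}\right),$$
*then there is an intervention, using no knowledge of the mechanism beyond $k$, that is $K\epsilon$-accurate with probability at least $1-\beta$.*

For binary features, the dependence on $d$, $k$ and $\epsilon$ is simultaneously optimal.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m=A=C=2$ and $2\le k\le d/2$. Let $R$ have a known law, be independent of $(S,Y,X)$, and be uniform given its size. Suppose that*
$$\rho=\left(\frac{d\,4^k}{n\,\mathbb E\,2^{|R|}}\right)^{1/4}\in[d^{-1/2},1].$$
*For every learning algorithm there is a population with $\mu_{s,y}=1/4$ on which, with probability at least $c$, its output $h$ satisfies*
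$$\mathsf{Gap}_\alpha(h)\ge c\,\rho\,\Pr(|R|=k)\qquad\text{for every }\alpha .$$

If $|R|=k$ always, then $\rho=(d2^k/n)^{1/4}$. Thus, at a small constant failure probability and for $\epsilon$ between $d^{-1/2}$ and a small constant, the minimax sample complexity is
$$\Theta\big(d\,2^k/\epsilon^4\big).$$
Some restriction on $\epsilon$ is necessary. For $k=2$, treating each pattern separately takes $O(d^2/\epsilon^2)$ records, which is smaller when $\epsilon\ll d^{-1/2}$.

The estimator of Theorem 1 searches over all tables. For conditionally independent reports this search can be avoided.

**Theorem 3.** *Let reports be conditionally independent with information budget $\kappa$, and allow $K$ to depend also on $m$ and $\Gamma$. For both group-aware and group-blind classifiers, there is an intervention that uses*
$$\left(K^{\kappa}\,\frac{d\log^2d}{\epsilon^4}+\Big(\frac{2^\kappa}{\epsilon}\Big)^{K}\right)\log\frac2\beta$$
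*records and is $\epsilon$-accurate with probability at least $1-\beta$. Training and prediction take time $(d\,2^\kappa\epsilon^{-1}\log(2/\beta))^K$.*

Apply Theorem 2 with each feature retained independently with probability $k/d$, for fixed $k\ge2$. It shows that the term $d/\epsilon^4$ cannot be improved. Corollary 1 below shows that exponential dependence on $\kappa$ is also necessary.

To describe the algorithm, we make two normalizations. First, mix each $\nu_i$ with the uniform distribution, giving the latter weight $1/d$. This replaces $\Gamma$ by $2\Gamma$ and $\kappa_i$ by $2\kappa_i+2/d$, and so at most quadruples $\kappa$. Second, cap each $\kappa_i$ at $\Gamma$, which always bounds the $\chi^2$-divergence. We may therefore assume
$$\nu_i\ge\frac1{d(m+1)},\qquad\kappa_i\le\Gamma .$$

Choose $\psi_i:[m]\cup\{*\}\to\mathbb R^m$ so that $(1,\psi_i)$ is an orthonormal basis of $L^2(\nu_i)$. Let $\psi(z)\in\mathbb R^{dm}$ be the concatenation of the $\psi_i(z_i)$. Define
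$$O(z)=\psi(z)\psi(z)^\top\ \text{ with the $i$th diagonal $m\times m$ submatrix replaced by }\kappa_iI,\text{ for each }i.$$
The algorithm partitions the features into blocks. A superscript $(b)$ denotes restriction to block $b$, and the *weight* $\kappa^{(b)}$ is the sum of the $\kappa_i$ in that block.

---

**Algorithm 1.** Estimate the density of $Z$ given $(S,Y)=(s,y)$ with respect to $\nu=\bigotimes_i\nu_i$.

**Input:** records with $(S,Y)=(s,y)$ and an accuracy $\delta$. Every average uses fresh records.

**Initialize:** starting from singletons, merge pairs of blocks as long as some merged block would have weight at most $\delta^2e^{-2\kappa}$. Let $B$ be the final number of blocks. Set
$$\zeta=(16m\Gamma)^{-1/2},\quad L=\lceil\log_2(e^{2\kappa}/\delta^2)\rceil,\quad D_0=\lceil m\kappa e^\kappa/\delta^2\rceil,\quad D=\lceil Be^{2\kappa}\zeta^{-2L}/\delta^2\rceil,$$
$$n_0=\lceil e^{3\kappa}d\log^2d/\delta^4\rceil,\qquad n_1=D^4(D_0+1)^2 .$$

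1. Average $O(Z)$ over $n_0$ records and take the top $D_0$ eigenvectors. Let the rows of $Q_b$ be an orthonormal basis for the span of their restrictions to block $b$. Define
$$\Sigma_b(z)=\begin{pmatrix}1&\zeta\,(Q_b\psi^{(b)}(z))^\top\\ \zeta\, Q_b\psi^{(b)}(z)&\zeta^2Q_bO^{(b)}(z)Q_b^\top\end{pmatrix}.$$
2. Set $W_0=1$. For $b=1,\dots,B$, let $\hat G_b$ be the average over $n_1$ records of
$$(W_{b-1}\otimes I)\Big(\bigotimes_{l\le b}\Sigma_l(Z)\Big)(W_{b-1}\otimes I)^\top .$$
Let the rows of $U_b$ be its top $D$ eigenvectors, and set $W_b=U_b(W_{b-1}\otimes I)$.
3. Let $\hat u$ be the average of $W_B\bigotimes_b(1,\zeta Q_b\psi^{(b)}(Z))$ over $n_1$ records.

**Return:** the function $\hat f(z)$ equal to the sum of the coefficients of $t^0,\dots,t^L$ in
$$\Big\langle\hat u,\ W_B\bigotimes_b\big(1,\ t\zeta^{-1}Q_b\psi^{(b)}(z)\big)\Big\rangle .$$

---

If a matrix has fewer eigenvectors than requested, we take all of them. Only Step 1 has a sample size that grows with $d$. The large matrices $W_b$ are never formed, because they can be applied one block at a time. The damping factor $\zeta$ prevents the variance from growing exponentially in $B$.

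## 4 Consequences for Data Collection

### 4.1 Independent Erasures

In the experiment of Wang et al., each feature is erased independently. We can identify the exponent of the sample complexity for such data.

**Corollary 1.** *Let $m=A=C=2$, and retain each feature independently with probability $q$, where $qd\ge2$. Then $Kd\,2^{qd+\sqrt{d\log(1/\epsilon)}}/\epsilon^4$ records give a $K\epsilon$-accurate intervention with probability at least $1-\epsilon$. Conversely, every algorithm has $\mathbb E\,\mathsf{Gap}_\alpha(h)\ge\frac1{16}-n2^{-\lfloor qd\rfloor}$ on some population.*

At small constant accuracy the sample complexity is therefore $2^{qd+O(\sqrt d)}$. With 70% of the values missing this is about $2^{0.3d}$, whereas there can be about $2^{1.18d}$ typical reports. Erasures lower the frontier, but in the worst case they also make it easier to reach.

### 4.2 Complete Records

**Corollary 2.** *Under the assumptions of Theorem 1 on the mechanism, $Km^k\epsilon^{-2}\log(2/\beta)$ complete records and $K\epsilon^{-2}\log(1/(\epsilon\beta))$ incomplete records give a $K\epsilon$-accurate intervention with probability at least $1-\beta$. The running time is polynomial in the size of the data.*

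Individuals at deployment still have missing values. By Theorem 2, one complete training record can be worth on the order of $d/\epsilon^2$ incomplete ones.

### 4.3 Group-Blind Classifiers

Theorem 1 excludes blind classifiers when the mechanism depends on the group. This exclusion is necessary.

**Theorem 4.** *Let $m=A=C=2$, $1\le k<d$ and $\alpha=(1,0,1)$, so that only equalized odds is imposed. There is a fixed law of $(S,Y,X)$ with the following property. For every algorithm that returns a group-blind classifier $h$ from $n\le\binom dk/24$ records, some mechanism with $|R|=k$ and $R$ independent of $(X,Y)$ given $S$ forces $\mathbb E\,\mathsf{Gap}_\alpha(h)\ge1/20$.*

In this example, the unconstrained Bayes classifier and the optimal group-aware fair classifier need no data. The whole cost comes from requiring fairness and blindness together. Theorem 3 shows that this cost disappears when features go missing independently.

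## 5 Final Remarks

Missing values affect both where the frontier lies and how hard it is to reach. Under MAR, the second effect is governed by the number of observed features per record, and we have determined it up to constants for binary features. Under conditionally independent corruption with a logarithmic information budget, the frontier can be located and reached in polynomial time for every population.

The results have limits. We treat $A$, $C$ and $\mu$ as constants. The lower bounds concern reaching the frontier, and estimating its value alone may be cheaper. The estimator of Theorem 1 is not efficient. Algorithm 1 needs the bounds in Definition 2, and its polynomial has a large degree. We have not tested it experimentally.

## Appendix A: Technical Background

Besides the scalar inequalities of Hoeffding, Bernstein and Paley–Zygmund, we use three standard results.

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). Let $f$ be a function on the uniform Boolean cube, with homogeneous parts $f_j$. For $p\ge2$, $\|f\|_p^2\le\sum_j(p-1)^j\|f_j\|_2^2$.

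**Donsker–Varadhan inequality.** If $\bar U,\bar U'$ are independent with the same marginals as $U,U'$, then $\mathbb EF(U,U')\le I(U;U')+\log\mathbb Ee^{F(\bar U,\bar U')}$.

**Matrix moment inequality** (Tropp, 2016). For independent, centered, symmetric $p\times p$ matrices $H_l$ with $p\ge2$, and an absolute constant $K$,
$$\mathbb E\Big\|\sum_lH_l\Big\|\le K\Big(\log p\,\Big\|\sum_l\mathbb EH_l^2\Big\|\Big)^{1/2}+K\log p\,\Big(\mathbb E\max_l\|H_l\|^2\Big)^{1/2}.$$

We also need two elementary facts.

**Lemma 2.** *(a) Let $G\succeq0$, and let $\Pi$ project onto the top $D$ eigenvectors of a symmetric matrix $\hat G$. Then $\|(I-\Pi)G(I-\Pi)\|\le\operatorname{tr}G/D+2\|\hat G-G\|$.*

*(b) For random vectors $w$ and $u$, $\|\mathbb E[w\otimes u]\|^2\le\|\mathbb Eww^\top\|\,\mathbb E\|u\|^2$.*

*Proof.* (a) For a unit vector $a$ with $\Pi a=0$, Weyl's inequality gives
$$a^\top Ga\le\lambda_{D+1}(\hat G)+\|\hat G-G\|\le\lambda_{D+1}(G)+2\|\hat G-G\|.$$
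Also $\lambda_{D+1}(G)\le\operatorname{tr}G/D$.

(b) By Cauchy–Schwarz, each coordinate $u_l$ satisfies $\|\mathbb E[wu_l]\|^2\le\|\mathbb Eww^\top\|\,\mathbb Eu_l^2$. Sum over $l$. ∎

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 1

We may assume $\delta\le\mu/2$, since otherwise the claim is trivial. Let $J(h)=\mathbb E[g(V)h(V)^\top]$ be the joint law of $(S,Y)$ and $\hat Y$. Accuracy and the three disparities are $K$-Lipschitz functions of $J$ in the entrywise $\ell_1$ norm, on joint laws whose row sums are at least $\mu/2$.

For $a\in[-1,1]^{AC\times C}$ with columns $a_{\hat y}$, let $h_a$ predict a maximizer of $a_{\hat y}^\top\hat g(v)$. If $\hat g$ is the accurate candidate, every classifier $h$ satisfies
$$\langle a,J(h)\rangle\le\mathbb E\max_{\hat y}a_{\hat y}^\top g(V)\le\langle a,J(h_a)\rangle+2\delta .$$
Let $\mathcal H$ contain the $h_a$ for all candidates and all $a$ in a $\delta$-net for the entrywise maximum norm. Then $|\mathcal H|\le\ell\delta^{-K}$. For every $a\in[-1,1]^{AC\times C}$,
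$$\langle a,J(h)\rangle\le\max_{h'\in\mathcal H}\langle a,J(h')\rangle+4\delta .$$
By convex separation, each $J(h)$ is within $4\delta$ in $\ell_1$ of $J(\bar h)$ for some mixture $\bar h$ of members of $\mathcal H$.

By Hoeffding's inequality, with probability at least $1-\beta$ the empirical $J$ is within $\delta$ of the true $J$ for every member of $\mathcal H$, and hence for every mixture. Maximize empirical accuracy over mixtures, subject to empirical disparities at most $\alpha+K'\delta\mathbf 1$. The empirical row sums do not depend on the mixture, so this is a linear program. Call its solution $h_\alpha$ and its value $\hat F(\alpha)$.

For a large enough constant $K'$, the mixture approximating an optimal fair classifier is feasible. Hence $\hat F(\alpha)\ge\mathsf{FairFront}(\alpha)-5\delta$. The true accuracy of $h_\alpha$ is within $\delta$ of $\hat F(\alpha)$, and its true disparities are at most $\alpha+K\delta\mathbf 1$. These facts give all the inequalities in Definition 3. ∎

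### B.2 Proofs of Theorem 1 and Corollary 2

**Lemma 3.** *Under the assumptions of Theorem 1, let $T$ consist of $N$ independent complete records from the population. Then*
$$\mathbb E_T\mathbb E_V\|g_T(V)-g(V)\|^2\le\frac{2Am^k}{N}+\Pr(|R|>k).$$

*Proof.* Let $p(v)$ be the probability that a complete record matches $v$. By assumption, $\pi_s(r,x_r)$ is a function $\pi(v)$ of the input alone. Therefore $\Pr(V=v)=\pi(v)p(v)$, and $g(v)$ is the law of $(S,Y)$ in a complete record conditioned to match $v$.

Given $N_v\ge1$ matching rows, the mean squared error of $g_T(v)$ is at most $1/N_v$. With no matching rows it is at most $1$. Since $N_v$ is binomial, $\mathbb E[1/(N_v+1)]\le1/(Np(v))$. Thus
$$\mathbb E_T\|g_T(v)-g(v)\|^2\le\min\{1,\ 2/(Np(v))\}.$$
The factor $p(v)$ cancels when we average over $V$. It remains to show that the sum of $\pi(v)$ over inputs with $|r|\le k$ is at most $Am^k$.

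Averaging the identity $\sum_r\pi_s(r,x_r)=1$ over uniform $x\in[m]^d$ gives
$$\sum_r\sum_{u\in[m]^r}\pi_s(r,u)\,m^{-|r|}=1 .$$
So for each $s$, the values $\pi_s(r,u)$ with $|r|\le k$ sum to at most $m^k$. ∎

*Proof of Theorem 1.* Put $N=\lceil m^k/\epsilon^2\rceil$ and $\mathcal E_T=\mathbb E_V\|g_T(V)-g(V)\|^2$. By Lemma 3, some table has $\mathcal E_T\le K\epsilon^2$. There are $(ACm^d)^N$ tables.

Let $e_{S,Y}$ be the indicator vector of $(S,Y)$. On half of the sample, choose $\hat T$ to minimize the average of $\|g_T(V)-e_{S,Y}\|^2$. The excess loss
$$\|g_T(V)-e_{S,Y}\|^2-\|g(V)-e_{S,Y}\|^2$$
has mean $\mathcal E_T$, absolute value at most $2$ and second moment at most $8\mathcal E_T$. Apply Bernstein's inequality and a union bound. With probability at least $1-\beta/2$, its empirical mean differs from $\mathcal E_T$ by at most
$$\frac{\mathcal E_T}2+K\,\frac{Nd\log m+\log(1/\beta)}n\le\frac{\mathcal E_T}2+\epsilon^2$$
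for every $T$. On this event $\mathcal E_{\hat T}\le3\min_T\mathcal E_T+4\epsilon^2\le K\epsilon^2$. Hence $\mathbb E_V\|g_{\hat T}(V)-g(V)\|_1\le K\epsilon$. Apply Lemma 1 to the other half of the sample. ∎

*Proof of Corollary 2.* Split the complete records into $\lceil\log_2(2/\beta)\rceil$ tables of size $\lceil m^k/\epsilon^2\rceil$. By Lemma 3 and Markov's inequality, each has $\mathcal E_T\le K\epsilon^2$ with probability at least $1/2$. Apply Lemma 1 to these candidates. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

In this subsection $K$ is absolute, and features and labels take values $\pm1$.

**The population.** Let $N\ge2^k$ be even, and put $\sigma^2=2^k/N$. Draw the rows of $T=(x^1,\dots,x^N)$ independently and uniformly from $\{\pm1\}^d$, and set $y_j=(-1)^j$. To generate an individual, choose $j$ uniformly, let $Y=y_j$, and let $X=\pm x^j$ with a fair sign. Let $S$ be an independent fair coin.

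Every classifier that ignores $S$ has zero disparities. So $\mathsf{FairFront}(\alpha)$ is the Bayes accuracy for every $\alpha$.

For functions of pairs $(r,u)$ with $|r|=k$ and $u\in\{\pm1\}^r$, define
$$\langle f,f'\rangle=\binom dk^{-1}\sum_{r,u}f(r,u)f'(r,u),\qquad\|f\|^2=\langle f,f\rangle,\qquad\|f\|_1=\langle|f|,1\rangle .$$
Put
$$\phi_x(r,u)=\tfrac12\mathbb 1\{x_r=\pm u\}-2^{-k},\qquad\Phi=\frac1N\sum_jy_j\phi_{x^j}.$$
Let $f(r,u)\in[-1,1]$ be the mean prediction of the learned classifier on report $(r,u)$, averaged over $S$. Since $\sum_jy_j=0$, its accuracy given $|R|=k$ is $\frac12+\frac12\langle f,\Phi\rangle$. Its regret on other patterns is nonnegative. Therefore
$$\mathsf{Gap}_\alpha(h)\ge\Pr(|R|=k)\,\Delta,\qquad\text{where}\quad\Delta=\tfrac12\big(\|\Phi\|_1-\langle f,\Phi\rangle\big). \tag{1}$$

**Step 1: the optimal advantage.** For fixed $(r,u)$, pair consecutive rows. This writes $2N\Phi(r,u)$ as a sum of $N/2$ independent symmetric variables in $\{-1,0,1\}$. Its variance $v=N2^{1-k}(1-2^{1-k})$ lies in $[\sigma^{-2},2\sigma^{-2}]$, so $v\ge1$. Its fourth moment is at most $v+3v^2\le4v^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt v/2$. Consequently,
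$$\mathbb E\|\Phi\|_1\ge\sigma/4,\qquad\mathbb E\|\Phi\|_1^2\le2^k\,\mathbb E\|\Phi\|^2\le\sigma^2/2. \tag{2}$$

**Step 2: the information in the sample.** Compare one record with the reference law that has the same distribution of $R$ and uniform observed values, group and label. For $r\ne\emptyset$, the likelihood ratio at a fixed record is $2^{|r|}/N$ times a $\mathrm{Binomial}(N/2,2^{1-|r|})$ variable determined by $T$. It has mean $1$ and variance at most $2^{|r|}/N$. For $r=\emptyset$ it equals $1$. Relative entropy is at most $\chi^2$-divergence, so the training sample $\mathcal D$ satisfies
$$I(T;\mathcal D)\le n\,\mathbb E2^{|R|}/N. \tag{3}$$

**Step 3: the overlap of two rows.** Fix $x$ and let $x'$ be uniform. Put $\Psi(x,x')=\langle\phi_x,\phi_{x'}\rangle$ and $t=d^{-1}\sum_ix_ix_i'$. Then $\mathbb E\Psi=0$ and
$$\Psi=\frac{a(t)+a(-t)}2-2^{-k},\qquad a(t)=\prod_{i=0}^{k-1}\frac{d(1+t)/2-i}{d-i}.$$
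Here $a(t)$ is the probability that $x$ and $x'$ agree on a random $k$-set.

Since $k\le d/2$, the polynomial $a$ has nonnegative coefficients, and they sum to $a(1)=1$. Hence $\frac12(a(t)+a(-t))-a(0)$ lies in $[0,t^2]$. The variable $\Psi$ is this quantity minus its mean, so
$$|\Psi|\le t^2+1/d .$$
For $0<\lambda\le d/20$, it follows that $\mathbb Ee^{5\lambda|\Psi|}\le e^{1/4}\,\mathbb Ee^{dt^2/4}\le e^{1/4}\sqrt2<2$.

Expanding the indicator of agreement as $\prod_{i\in r}(1+x_ix_i')/2$ gives
$$\Psi=2^{-k}\sum_{\substack{2\le j\le k\\ j\text{ even}}}\binom kj\binom dj^{-1}\sum_{|I|=j}\ \prod_{i\in I}x_ix_i' .$$
We use hypercontractivity, the bound $\binom kj/\binom dj\le(k/d)^j$, and $k\le d/2$:
$$\big(\mathbb E|\Psi|^{5/2}\big)^{4/5}\le4^{-k}\sum_{j\ge2}\binom kj\Big(\frac{3k}{2d}\Big)^j\le4^{-k}\binom k2\Big(\frac{3k}{2d}\Big)^2\Big(\frac74\Big)^k\le\frac{K}{2^kd^2}.$$
Hölder's inequality with exponents $5/4$ and $5$ now gives
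$$\log\mathbb Ee^{\pm\lambda\Psi}\le\frac{\lambda^2}2\,\mathbb E\big[\Psi^2e^{\lambda|\Psi|}\big]\le\frac{K\lambda^2}{2^kd^2}. \tag{4}$$

**Step 4: the learner's advantage.** We use the standard device of a second draw from the posterior, and apply the Donsker–Varadhan inequality one row at a time, as in Bu et al. (2020).

Let $T'=(x'^1,\dots,x'^N)$ be a conditionally independent copy of $T$ given $\mathcal D$, and define $\Phi'$ from it. Marginally, $T'$ has independent uniform rows. By (4), for each $j$,
$$\lambda\,\mathbb E\Big[y_j\sum_ly_l\Psi(x^j,x'^l)\Big]\le I(x^j;T')+\frac{KN\lambda^2}{2^kd^2}.$$
Independence of the rows and data processing give $\sum_jI(x^j;T')\le I(T;T')\le I(T;\mathcal D)$.

Given $\mathcal D$, the function $f$ is independent of $T$, and $\|f\|^2\le2^k$. Using (3) and the definition of $\rho$,
$$\big(\mathbb E\langle f,\Phi\rangle\big)^2\le2^k\,\mathbb E\big\|\mathbb E[\Phi\mid\mathcal D]\big\|^2=2^k\,\mathbb E\langle\Phi,\Phi'\rangle\le\frac{d\sigma^6}{\lambda\rho^4}+\frac{K\lambda}{d^2}.$$
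Let $\gamma>0$ be a small absolute constant. Choose $N$ so that $\gamma\rho/2\le\sigma\le\gamma\rho$, and put $\lambda=\gamma^3d$. Since $1/d\le\rho^2$, the right side is at most $(1+4K)\gamma\sigma^2$. For small enough $\gamma$, we get $\mathbb E\langle f,\Phi\rangle\le\sigma/8$.

By (2), $\mathbb E\Delta\ge\sigma/16$. Also $0\le\Delta\le\|\Phi\|_1$, so $\mathbb E\Delta^2\le\sigma^2/2$. The Paley–Zygmund inequality gives $\Pr(\Delta\ge\sigma/32)\ge1/512$. This bound holds for at least one fixed $T$, and (1) proves Theorem 2. ∎

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $k=\lceil qd+\sqrt{d\log(1/\epsilon)}\rceil$. Hoeffding's inequality gives $\Pr(|R|>k)\le\epsilon^2$.

For the lower bound, use the population above with $k=\lfloor qd\rfloor$ and $N=2^k$. Step 1 did not require $k\le d/2$. The binomial variable $|R|$ is at least $k$ with probability at least $1/2$, and a classifier may then keep a random $k$-subset. So the expected Bayes accuracy is at least $\frac12+\frac1{16}$.

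Let $F(x)\in[-1,1]$ be the learned classifier's mean prediction on an individual generated from row $x$, and let $\bar F$ be its average over uniform $x$. The classifier's accuracy is
$$\frac12+\frac1{2N}\sum_jy_j\big(F(x^j)-\bar F\big).$$
Condition on the training sample, the indices and contents of the rows that generated it, and the learner's randomness. The other rows remain uniform, so their terms have mean zero. The expected accuracy is therefore at most $\frac12+n/N$. ∎

### B.4 Proof of Theorem 3

Here $K$ may depend on $m$ and $\Gamma$. Until the last step, all expectations are conditional on a fixed value of $(S,Y)$.

Put $\theta_i=\mathbb E[\psi_i(Z_i)\mid X]$, and let $\theta$ be their concatenation. Definition 2 gives
$$\|\theta_i\|^2\le\kappa_i,\qquad\mathbb E[\psi_i\psi_i^\top\mid X]\preceq\Gamma I .$$
By conditional independence, the density to be estimated is
$$f(z)=\mathbb E\prod_i\big(1+\langle\theta_i,\psi_i(z_i)\rangle\big), \tag{5}$$
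and
$$\mathbb E[O\mid X]=\theta\theta^\top+\bigoplus_i(\kappa_iI-\theta_i\theta_i^\top)\succeq\theta\theta^\top . \tag{6}$$

Put $\phi_b=(1,\zeta Q_b\theta^{(b)})$. For fixed $Q_b$, equation (6) implies
$$\mathbb E[\Sigma_b\mid X]\succeq\phi_b\phi_b^\top,\qquad\operatorname{tr}\mathbb E[\Sigma_b\mid X]\le1+\zeta^2m\kappa^{(b)}\le1+\kappa^{(b)} . \tag{7}$$
The next lemma bounds the variance in terms of the information budget, whatever the number of blocks.

**Lemma 4.** *For fixed $Q_1,\dots,Q_b$ and every matrix $F$,*
$$\mathbb E\Big\langle F,\bigotimes_{l\le b}\Sigma_l(Z)\Big\rangle^2\le e^{2\kappa}\|F\|_F^2 .$$

*Proof.* Condition on $X$, and first consider one block, of weight $\omega\le\Gamma$. Omit its index. For a vector $a$,
$$\mathbb E\langle a,\psi\rangle^2\le(\omega+\Gamma)\|a\|^2\le2\Gamma\|a\|^2 .$$

For a matrix $H$, expand $\langle H,O\rangle$ in the independent centered vectors $\psi_i-\theta_i$. The constant, linear and quadratic parts are orthogonal.

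- The constant part is at most $m\omega\|H\|_F$ in absolute value, since $\mathbb EO\succeq0$ has trace $m\omega$.
- The linear part has variance at most $4\Gamma\omega\|H\|_F^2$.
- The quadratic part involves only pairs of distinct features, and has variance at most $2\Gamma^2\|H\|_F^2$.

Thus $\mathbb E\langle H,O\rangle^2\le(3m\Gamma)^2\|H\|_F^2$.

Write $\langle F,\Sigma\rangle=f_0+\Lambda$, where $f_0$ is the upper left entry of $F$. Put $\tau^2=\|F\|_F^2-f_0^2$. The preceding bounds and the choice of $\zeta$ give
$$(\mathbb E\Lambda^2)^{1/2}\le\big(2\zeta\sqrt\Gamma+3\zeta^2m\Gamma\big)\tau\le\tfrac{11}{16}\tau,\qquad|\mathbb E\Lambda|\le\big(\zeta\sqrt{2\omega}+\zeta^2m\omega\big)\tau\le\sqrt\omega\,\tau .$$
Therefore
$$\mathbb E\langle F,\Sigma\rangle^2\le f_0^2+2|f_0|\sqrt\omega\,\tau+\tau^2/2\le(1+2\omega)\|F\|_F^2 .$$

Given $X$, the blocks are independent. The second-moment operator of $\bigotimes_l\Sigma_l$ is then the tensor product of their second-moment operators. Its norm is at most $\prod_l(1+2\kappa^{(l)})\le e^{2\kappa}$. Finally, average over $X$. ∎

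We now show that $\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\le K\delta^2$.

**Step 1: the initial projection.** Let $G=\mathbb EO$, and let $\hat G$ be its empirical average. Let $O'$ be $O$ with its diagonal submatrices set to zero, so that $O-G=O'-\mathbb EO'$. For a unit vector $a$,
$$\mathbb E\|O'a\|^2=\sum_i\mathbb E\Big[\|\psi_i\|^2\Big(\sum_{j\ne i}\langle a_j,\psi_j\rangle\Big)^2\Big]\le dm\Gamma(\kappa+\Gamma).$$

Given $X$, the variables $\|\psi_i\|^2$ are independent, lie in $[0,d(m+1)]$ and have means at most $m\Gamma$. Hence $\mathbb E\exp(\|\psi\|^2/(d(m+1)))\le e^{2\Gamma}$. Since $\|O'\|\le\|\psi\|^2$, the maximum of $\|O-G\|$ over $n_0$ records has second moment at most $Kd^2\log^2n_0$. The matrix moment inequality yields
$$\mathbb E\|\hat G-G\|\le K\sqrt{\frac{\kappa d\log d}{n_0}}+K\frac{d\log d\,\log n_0}{n_0}\le K\delta^2e^{-\kappa}.$$

Let $P=\bigoplus_bQ_b^\top Q_b$ and $\xi=(I-P)\theta$. The range of the projection $P$ contains the top $D_0$ eigenvectors of $\hat G$. By (6), $G\succeq\mathbb E\theta\theta^\top$ and $\operatorname{tr}G\le m\kappa$. Lemma 2(a) gives
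$$\mathbb E\,\big\|\mathbb E_X\xi\xi^\top\big\|\le m\kappa/D_0+K\delta^2e^{-\kappa}\le K\delta^2e^{-\kappa}. \tag{8}$$
Here $\mathbb E_X$ holds the training data fixed.

**Step 2: simplifying the density.** Expand (5) into orthogonal terms indexed by sets $I\subseteq[d]$. The term for $I$ has squared norm at most $\prod_{i\in I}\kappa_i$. We discard two kinds of terms.

- Sets with more than $L$ elements contribute at most $2^{-L}\prod_i(1+2\kappa_i)\le\delta^2$.
- Sets with two elements in one block contribute at most $e^\kappa\sum_b(\kappa^{(b)})^2$, summed over blocks that are not singletons. This is at most $e^\kappa\kappa\,\delta^2e^{-2\kappa}\le\delta^2$.

The remaining coefficients are entries of the tensor $\mathbb E_X\bigotimes_b(1,\theta^{(b)})$. Project its $b$th factor by $1\oplus Q_b^\top Q_b$, for every $b$. These projections commute, so the squared norm lost is at most
$$\sum_b\Big\|\mathbb E_X\Big[\xi^{(b)}\otimes\bigotimes_{l\ne b}(1,\theta^{(l)})\Big]\Big\|^2\le\Big\|\mathbb E_X\Big[\xi\otimes\bigotimes_l(1,\theta^{(l)})\Big]\Big\|^2\le e^\kappa\big\|\mathbb E_X\xi\xi^\top\big\| .$$
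The first inequality holds because the tensors on the left are disjoint subarrays of the tensor in the middle. The second is Lemma 2(b).

Let $\tilde f$ be the resulting function. By (8),
$$\mathbb E\|f-\tilde f\|_{L^2(\nu)}^2\le K\delta^2. \tag{9}$$

Put $M=\mathbb E_X\bigotimes_b\phi_b$ and $\hat M=W_B^\top\hat u$. The coordinates of $\bigotimes_b(1,Q_b\psi^{(b)})$ are orthonormal in $L^2(\nu)$. For a coordinate with $j\le L$ nonconstant factors, the coefficients of $\tilde f$ and $\hat f$ are $\zeta^{-j}$ times the corresponding entries of $M$ and $\hat M$. All their other coefficients vanish. Hence
$$\|\hat f-\tilde f\|_{L^2(\nu)}^2\le\zeta^{-2L}\|\hat M-M\|^2. \tag{10}$$

**Step 3: the sweep.** By induction, each $W_b$ has orthonormal rows. Let $G_b$ be the mean of $\hat G_b$ given the earlier batches. By Lemma 4, each entry of $\hat G_b$ has conditional variance at most $e^{2\kappa}/n_1$. The matrix has at most $D(D_0+1)$ rows, so
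$$\mathbb E\|\hat G_b-G_b\|\le e^\kappa D(D_0+1)/\sqrt{n_1}=e^\kappa/D .$$

Put $a_b=(W_{b-1}\otimes I)\bigotimes_{l\le b}\phi_l$. Tensor products preserve the order between positive semidefinite matrices. Thus (7) and conditional independence give $G_b\succeq\mathbb E_Xa_ba_b^\top$ and $\operatorname{tr}G_b\le e^\kappa$. By Lemma 2(a), the discarded part $w_b=(I-U_b^\top U_b)a_b$ satisfies
$$\mathbb E\,\big\|\mathbb E_Xw_bw_b^\top\big\|\le3e^\kappa/D .$$

Applying Pythagoras' theorem at each block gives
$$\|M-W_B^\top W_BM\|^2=\|M\|^2-\|W_BM\|^2=\sum_b\Big\|\mathbb E_X\Big[w_b\otimes\bigotimes_{l>b}\phi_l\Big]\Big\|^2 .$$
By Lemma 2(b), its expectation is at most $3Be^{2\kappa}/D$.

The vector $\bigotimes_b(1,\zeta Q_b\psi^{(b)}(Z))$ has mean $M$ and is the first column of $\bigotimes_b\Sigma_b(Z)$. Lemma 4 therefore gives $\mathbb E\|\hat u-W_BM\|^2\le De^{2\kappa}/n_1\le e^{2\kappa}/D$. Altogether,
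$$\mathbb E\|\hat M-M\|^2\le4Be^{2\kappa}/D\le4\zeta^{2L}\delta^2 .$$
With (9) and (10), this proves $\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\le K\delta^2$.

**Step 4: the cost.** When merging stops, at most one block has weight at most $\delta^2e^{-2\kappa}/2$. So $B\le1+2\kappa e^{2\kappa}/\delta^2$. It follows that $B$, $D_0$, $\zeta^{-2L}$, $D$ and $n_1$ are all at most $(2^\kappa/\delta)^K$. Algorithm 1 uses $n_0+(B+1)n_1$ records.

For each record, set $H_0=1$ and $H_l=U_l(H_{l-1}\otimes\Sigma_l)U_l^\top$. The matrix averaged to form $\hat G_b$ is $H_{b-1}\otimes\Sigma_b$. This recursion uses matrices of order at most $D(D_0+1)$. The analogous recursion on vectors computes $\hat u$. Run on vectors of polynomials in $t$, it evaluates $\hat f$. The total time is $(d2^\kappa/\delta)^K$.

**Step 5: the intervention.** Draw $K(n_0+(B+1)n_1)$ records. With probability at least $3/4$, every pair $(s,y)$ receives enough records to run Algorithm 1. Let $\hat f_{s,y}$ be the outputs and $\hat\mu_{s,y}$ the empirical frequencies.

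Define $\hat g(v)$ to be proportional to the vector with entries $\hat\mu_{s,y}\max\{\hat f_{s,y}(z),0\}$. In the group-aware case, keep only the entries for the visible group. If the vector is zero, let $\hat g(v)$ be uniform. For nonnegative vectors $p$ and $\hat p$, with the same convention at zero,
$$\|p\|_1\,\Big\|\frac p{\|p\|_1}-\frac{\hat p}{\|\hat p\|_1}\Big\|_1\le2\|p-\hat p\|_1 .$$
Summing this inequality over inputs gives
$$\mathbb E_V\|\hat g(V)-g(V)\|_1\le2\sum_{s,y}\big(|\hat\mu_{s,y}-\mu_{s,y}|+\|\hat f_{s,y}-f_{s,y}\|_{L^1(\nu)}\big).$$

By Markov's inequality and a union bound, the run succeeds and has error at most $K\delta$ with probability at least $1/2$. Repeat it $\lceil\log_2(2/\beta)\rceil$ times, apply Lemma 1 to the resulting candidates, and take $\delta=\epsilon/K$. ∎

### B.5 Proof of Theorem 4

Let $S\in\{1,2\}$ and $Y\in\{\pm1\}$ be independent and uniform. Let every feature equal the same bit $W$. In group 1, $W=Y$. In group 2, $W$ is $Y$ flipped with probability $1/4$.

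Form $M=\lfloor\binom dk/2\rfloor\ge\binom dk/3$ disjoint pairs of $k$-subsets. For each pair, a fair coin assigns one member to group 1 and the other to group 2. An individual's pattern is uniform among those assigned to their group.

A blind classifier that knows the coins can read the group from the pattern. It can predict $W$, flipping the prediction with probability $1/4$ in group 1. This satisfies equalized odds, so $\mathsf{FairFront}(\alpha)\ge3/4$.

For the learned classifier, put
$$\tau(r)=\Pr(\hat Y=1\mid R=r,W=1)-\Pr(\hat Y=1\mid R=r,W=-1)\in[-1,1].$$
Let $t_s$ be the average of $\tau$ over the patterns of group $s$. The group accuracies are $a_1=\frac12+\frac{t_1}2$ and $a_2=\frac12+\frac{t_2}4$. Labels are balanced in both groups, so $\mathsf{EO}(h)\ge a_1-a_2$. Hence
$$\mathsf{Gap}_\alpha(h)\ge\frac25\Big(\frac34-\frac{a_1+a_2}2\Big)+\frac35(a_1-a_2)=\frac1{10}+\frac{t_1-t_2}5 .$$

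The training sample reveals the coins of at most $n$ pairs. Given the sample and the classifier, the remaining coins are fair, so those pairs contribute zero to $\mathbb E(t_1-t_2)$. Thus $|\mathbb E(t_1-t_2)|\le2n/M\le1/4$, and $\mathbb E\,\mathsf{Gap}_\alpha(h)\ge1/20$. This bound holds for at least one assignment of the coins. ∎
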